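# The Size of Monotonic Representations of a Discrete Decision Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential decision process which obeys the principle of optimality can be given a monotonic cost function. This paper asks how large the new cost function must be. We take cost functions to be piecewise linear and measure size by counting pieces. We require monotonicity for all values of the accumulated cost, and not merely for the values which are attained.

We exhibit a problem with $n$ binary decisions and one integer datum which is strongly represented by a process of size at most $4n+1$, but whose smallest monotonic representation has size $2^{(1+o(1))n/\log_2 n}$. The lower bound holds for weak representations on any automaton. The upper bound is attained by a strong representation on the original automaton with strictly increasing cost functions. Up to a constant factor in the exponent, the example is the worst possible among processes with one state per stage, stages of bounded complexity, and a finite data set.

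The lower bound comes from an extension of Gusfield's theorem on parametric shortest paths. In a monotonic piecewise linear process with $n$ stages, size $N$, and one real datum, the tables of dynamic programming change at most $N^{O(\log n)}$ times.

## 1. Introduction

Two conditions are commonly used to justify the functional equations of dynamic programming. One is the principle of optimality. The other is monotonicity of the cost function (Mitten 1964, Karp and Held 1967, Ibaraki 1972; see also Morin 1982). Theorems 4 and 7 of (Smith 1980) show that the two have the same power to represent problems. A process which yields all optimal policies can be made strictly monotonic, and one which yields some optimal policies can be made monotonic. The automaton is unchanged in both cases.

Smith's new cost functions are defined from the optimal costs, and no bound is placed on their size. His monotonicity also refers only to the costs attained by decision sequences. The condition of Karp and Held, which we call *global* monotonicity, refers to all costs, and so can be checked one transition at a time. For finite problems the distinction disappears if size is ignored, since one can interpolate between the attained costs.

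We show that Smith's theorems cannot be strengthened to give globally monotonic, piecewise linear cost functions of reasonable size. For the problem of writing an integer in binary, the size must grow from $O(n)$ to $2^{(1+o(1))n/\log n}$, and this size suffices (theorems 3 and 4). Neither additional states nor the freedom to use incorrect costs lowers it. Theorem 5 gives the upper bound $2^{O(n/\log n)}$ for every dynamic program with one state per stage, stages of bounded complexity, and a finite data set.

The closest earlier results count changes of a shortest path in a graph with $m$ vertices.

- For additive arc costs which are linear in one datum, there are at most $m^{O(\log m)}$ changes (Gusfield 1980). This is tight (Carstensen 1983, Mulmuley and Shah 2001). Polynomial arc costs are treated in (Gajjar and Radhakrishnan 2019).
- For nondecreasing piecewise linear arc functions with $K$ pieces in all, there are at most $Km^{O(\log m)}$ changes, provided that the datum is just the initial cost (Foschini, Hershberger and Suri 2014; see also Gajjar et al. 2021).

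With linear additive costs the optimal cost is concave in the datum, and in the second setting it is monotonic in the datum. In our setting each transition may depend jointly, and discontinuously, on the cost and the datum. The optimal cost then has neither property. Theorems 1 and 2 show that a quasi-polynomial bound holds nevertheless.

We use Gusfield's device of halving the stages. Our division into two theorems parallels the distinction between primitive and minimization breakpoints made by Foschini, Hershberger and Suri. Breakpoint counts were used for lower bounds in other models in (Mulmuley 1999) and (Hrubeš and Yehudayoff 2021). The lower bounds for dynamic programming in (Alekhnovich et al. 2011) and (Jukna 2014) restrict access to the data, whereas here every transition sees all of it.

## 2. Definitions.

A *discrete decision problem* (ddp) $D=(A,S,P,f)$ has a finite alphabet $A$, feasible policies $S\subseteq A^*$, a data set $P$, and an objective $f(x,p)$. Its set of optimal policies for $p$ is $O(D,p)$. We assume $P\subseteq\mathbb R^d$. Logarithms are to base 2.

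A *sequential decision process* (sdp) $\Pi$ consists of a deterministic finite automaton over $A$ with start state $q_0$, an initial cost $k(p)$, and a cost function $h_e(c,p)$ for each transition $e$. The cost $g(x,p)$ of a sequence $x$ is found by starting from $k(p)$ and applying the functions $h_e$ along $x$. The least cost of reaching a state $q$ is $G(q,p)$. The set of accepted sequences of least cost is $O(\Pi,p)$.

In this paper all sequences accepted by a process have the same length $n$. We discard the states and transitions which lie on no accepted sequence. Each remaining state then belongs to exactly one of the *stages* $0,\dots,n$.

The functional equations are

$$G(q_0,p)=k(p),\qquad G(v,p)=\min_{e:u\to v}h_e(G(u,p),p).\tag{1}$$

The *table* $T(v,p)$ is the set of transitions attaining this minimum. Following (Smith 1980), $\Pi$ *represents* $D$ if it accepts exactly $S$ and $O(\Pi,p)\subseteq O(D,p)$ for all $p\in P$. The representation is *weak* if in addition (1) holds and the tables yield a nonempty set of optimal sequences to each state. It is *strong* if they yield all of them.

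We call $\Pi$ *globally monotonic* if $h_e(\cdot,p)$ is nondecreasing on $\mathbb R$ for every transition $e$ and every $p\in P$. This implies (1). If these functions are strictly increasing, then the tables yield all optimal sequences to every state.

A function on a real affine space has *complexity at most $K$* if it can be described by at most $K$ affine *tests* and at most $K$ affine *formulas*, in the following sense. A *cell* is a maximal set on which every test has a constant sign ($+$, $0$ or $-$). On each cell the function must agree with one of the formulas. Continuity is not required, and the coefficients are arbitrary reals. The *size* of $\Pi$ is the sum of the complexities of $k$ and of all the $h_e$. A process of size $N$ has at most $N$ states and at most $N$ transitions.

We allow costs of either sign, which affects none of the asymptotic bounds. A nondecreasing positive function of positive costs can be extended by $0$ with one more test and formula. In our constructions, a translation makes all attained costs positive.

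## 3. Globally monotonic processes with one datum.

In this section $\Pi$ is a globally monotonic process of size $N$ with $n\ge2$ stages and $P\subseteq\mathbb R$. Since $k$ and $h_e$ are defined for every real $p$, so is $G$. Intervals may be single points. We often use the fact that partitions of an interval into $X_1,\dots,X_s$ intervals have a common refinement with at most $\sum X_i$ intervals.

Call an interval $J$ *regular* if $k$ is affine on $J$ and the following hold for each transition $e$.

1. The function $h_e(\cdot,p)$ is nondecreasing for every $p\in J$.
2. There are affine functions $m_1<\dots<m_s$ on $J$, the *lines* of $e$, such that $h_e$ is affine on each graph $c=m_j(p)$ and on each *strip* $m_j(p)<c<m_{j+1}(p)$. Here $m_0=-\infty$, $m_{s+1}=+\infty$, and $s$ is at most the complexity of $h_e$.

**Lemma 1.** $P$ is covered by at most $3N^2$ disjoint regular intervals.

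*proof:* Each test which involves $c$ vanishes on the graph of an affine function of $p$. Cut the $p$-axis wherever two distinct graphs of the same transition cross. Also cut it at the zero of each nonconstant test which does not involve $c$. There are at most $N^2$ cut points. These points and the open intervals between them form at most $3N^2$ pieces. On each piece $k$ is affine and condition 2 holds.

Within a piece, condition 1 says two things. The formula of each strip must have a nonnegative coefficient of $c$. At each line, the left limit in $c$, the value, and the right limit must be in nondecreasing order. These are affine inequalities in $p$. They therefore define a subinterval of the piece, and it contains all points of $P$ in the piece. QED

Fix a regular interval $J$. A *mark* is one of the following pairs, each consisting of a state and an affine function of $p$. One mark is $(q_0,k)$. For each transition $e:u\to v$ and each line $m$ of $e$ there are three more:

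$$(u,\ m(p)),\qquad (v,\ h_e(m(p),p)),\qquad \Big(v,\ \lim_{c\uparrow m(p)}h_e(c,p)\Big).$$

There are at most $3N$ marks. The stage of a mark is the stage of its state.

Let $M_{uv}(c,p)$ be the least cost of reaching $v$ when one starts at $u$ with cost $c$. Thus $M_{uu}(c,p)=c$, and $M_{uv}=+\infty$ if $v$ is not reachable from $u$. For marks $\alpha=(u,\ell)$ and $\beta=(v,\ell')$ put

$$\sigma_{\alpha\beta}(p)=\operatorname{sign}\big(M_{uv}(\ell(p),p)-\ell'(p)\big).$$

The next two lemmas show that fixing some of these signs gives concavity in the forward direction and convexity in the backward direction.

**Lemma 2.** Let $\alpha=(u,\ell)$ be a mark, let $w$ be reachable from $u$, and put $F_q(p)=M_{uq}(\ell(p),p)$. Let $I\subseteq J$ be an interval on which $\sigma_{\alpha\beta}$ is constant for every mark $\beta$ at an earlier stage than $w$. Then $F_w$ is concave on $I$. Moreover, for each $e:q\to w$ with $q$ reachable from $u$, there is an affine $\varphi_e$, nondecreasing in $c$, such that $h_e(F_q(p),p)=\varphi_e(F_q(p),p)$ on $I$.

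*proof:* The lines of $e$ are marks at $q$. Hence the point $(F_q(p),p)$ stays in one strip of $e$ or on one line $m$ of $e$. In the first case let $\varphi_e$ be the formula of the strip. In the second let it be $h_e(m(p),p)$, which does not involve $c$.

Now use induction on the stage of $w$, starting from $F_u=\ell$. By monotonicity, $F_w$ is the minimum of the functions $\varphi_e(F_q(p),p)$, and each of these is concave. QED

**Lemma 3.** Let $\beta=(v,\ell')$ be a mark and $w$ a state. Let $I\subseteq J$ be an interval on which $\sigma_{\alpha\beta}$ is constant for every mark $\alpha$ at a later stage than $w$. Then

$$U_w=\{(c,p): p\in I,\ M_{wv}(c,p)>\ell'(p)\}$$

is convex. The same holds with $\ge$ in place of $>$.

*proof:* The argument is the same for both inequalities. By monotonicity each $U_w$ is *upward closed*, that is, closed under increasing $c$. The claim is clear if $w=v$ or if $v$ is not reachable from $w$. Otherwise we use backward induction on the stage.

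The set $U_w$ is the intersection, over all $e:w\to q$, of the upward closed sets

$$U_e=\{(c,p):(h_e(c,p),p)\in U_q\}.$$

Each $U_q$ is convex by induction. It suffices to show that each $U_e$ is convex.

The value of $h_e$ along any of its lines is a mark at $q$. So over $I$ each line lies wholly inside or wholly outside $U_e$. Hence, for some $0\le j\le s$, the set $U_e$ contains every point with $c\ge m_{j+1}(p)$ and no point with $c\le m_j(p)$. Let $\varphi$ be the formula of the strip between these two lines. It is nondecreasing in $c$.

If $j<s$, then $\varphi(m_{j+1}(p),p)$ is a left limit and so is also a mark at $q$. Its graph over $I$ lies wholly inside or wholly outside $U_q$. If it lies outside, then no point of the strip belongs to $U_e$. In this case $U_e=\{(c,p):p\in I,\ c\ge m_{j+1}(p)\}$, which is convex.

If the graph lies inside, or if $j=s$, then

$$U_e=\{(c,p):c>m_j(p),\ (\varphi(c,p),p)\in U_q\}.$$

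Indeed, the two sides agree on the strip by definition, and both contain every point over $I$ with $c\ge m_{j+1}(p)$. The right side is convex because the map $(c,p)\mapsto(\varphi(c,p),p)$ is affine. QED

**Theorem 1.** Let $\Pi$ be globally monotonic, with size $N$, $n\ge2$ stages, and $P\subseteq\mathbb R$. Then $P$ is covered by at most

$$27N^3(15N)^{\lceil\log n\rceil}$$

disjoint intervals, on each of which:

(a) every $G(q,\cdot)$ is concave;

(b) for every $e:u\to v$ there is an affine $\varphi_e$, nondecreasing in $c$, such that $h_e(G(u,p),p)=\varphi_e(G(u,p),p)$.

*proof:* Fix a regular interval $J$. Let $X(\delta)$ be the least number with the following property: whenever the stage of $\beta$ exceeds that of $\alpha$ by at most $\delta$, the interval $J$ can be divided into at most $X(\delta)$ intervals on which $\sigma_{\alpha\beta}$ is constant. Clearly $X(0)\le3$. We claim that

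$$X(2\delta+2)\le15N\,X(\delta).\tag{2}$$

Let $\alpha=(u,\ell)$ and $\beta=(v,\ell')$ have stages $i<j\le i+2\delta+2$, and put $\mu=\lfloor(i+j)/2\rfloor$. Make $\sigma_{\alpha\gamma}$ constant for every mark $\gamma$ before stage $\mu$. Make $\sigma_{\gamma\beta}$ constant for every mark $\gamma$ after stage $\mu$. All these pairs have stage difference at most $\delta$, so at most $3N X(\delta)$ intervals are needed. Let $I$ be one of them.

By monotonicity, $\sigma_{\alpha\beta}(p)$ is positive exactly when $(F_w(p),p)\in U_w$ for every state $w$ of stage $\mu$ reachable from $u$. By lemmas 2 and 3, $F_w$ is concave on $I$, while $U_w$ is convex and upward closed. If two points of the graph of $F_w$ lie in $U_w$, then so does the chord joining them, and hence so does the part of the graph above that chord.

Thus $\{p\in I:\sigma_{\alpha\beta}(p)>0\}$ is an interval. The same argument applies to $\{p\in I:\sigma_{\alpha\beta}(p)\ge0\}$. These two nested intervals divide $I$ into at most five intervals of constant sign, which proves (2).

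By (2), $X(2^{r+1}-2)\le3(15N)^r$. For $r=\lceil\log n\rceil$ we have $2^{r+1}-2\ge n$. Take $\alpha=(q_0,k)$ and refine the partitions over all marks $\beta$. This gives at most $9N(15N)^r$ intervals, on which (a) and (b) hold by lemma 2. Finally, apply this to each interval of lemma 1. QED

**Theorem 2.** Under the hypotheses of theorem 1, $P$ is covered by $N^{O(\log n)}$ intervals, on each of which every $G(q,\cdot)$ is affine, every table is constant, and one policy is optimal throughout.

*proof:* Work on an interval $I$ produced by theorem 1, and replace each $h_e$ by $\varphi_e$. By (1) and induction on the stage, this changes neither $G$ nor the tables on $I$.

Suppose we start at a state $u$ with a concave cost $\psi(p)$. The cost of a fixed path is now a nonnegative multiple of $\psi$ plus an affine function. The difference of two such costs is convex or concave, so five intervals suffice to make its sign constant. Hence, given at most $N$ paths from $u$, we can divide any subinterval of $I$ into at most $5N^2$ intervals, each with a fixed cheapest path among them.

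Let $Y(\delta)$ be the least number of intervals which always suffices to fix a cheapest path from $u$ to $v$. Here $v$ is any state reachable from $u$ in at most $\delta$ transitions, and $\psi$ is any concave function. Then $Y(1)\le5N^2$.

For a distance of at most $2\delta$, consider each state $w$ at a middle stage which lies between $u$ and $v$. With $Y(\delta)$ intervals we fix a cheapest path from $u$ to $w$. The least cost at $w$ is again concave on $I$, so with another $Y(\delta)$ intervals we fix a cheapest continuation to $v$. On each of the at most $2NY(\delta)$ intervals of the common refinement, at most $N$ candidates remain. Thus $Y(2\delta)\le10N^3Y(\delta)$, and $Y(n)=N^{O(\log n)}$.

Take $u=q_0$ and $\psi=k$, and refine over all $v$. Every $G(v,\cdot)$ is now affine on each interval. A further $O(N^2)$ cuts per interval fix the tables and a cheapest final state. The tables then yield a fixed optimal policy of $\Pi$. QED

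## 4. Weak representations of the binary expansion problem.

Define the ddp $D_n$ by

$$A=\{0,1\},\quad S=A^n,\quad P=\{0,\dots,2^n-1\},\quad f(a_1\cdots a_n,p)=1+\Big|p-\sum_i a_iw_i\Big|,$$

where $w_i=2^{n-i}$. Its only optimal policy for $p$ is the binary expansion of $p$.

An sdp is *serial* if its states are $0,\dots,n$ and every decision leads from state $i-1$ to state $i$. We write $h_{i,a}$ for its cost functions and regard its tables as sets of decisions. Let $\Pi_n$ be the serial process with $k(p)=p$ and

$$h_{i,a}(c,p)=\begin{cases}c-aw_i&\text{if } aw_i\le c<(a+1)w_i,\\ c+2^n&\text{otherwise.}\end{cases}$$

**Proposition 1.** $\Pi_n$ has size at most $4n+1$, obeys the principle of optimality, and strongly represents $D_n$. It is strictly monotonic on attained costs: if $x$ and $y$ have the same length and $g(x,p)<g(y,p)$, then $g(xa,p)<g(ya,p)$.

*proof:* Each $h_{i,a}$ has two tests and two formulas. By induction, the first $i$ digits of $p$ have cost $p\bmod w_i$, and every other sequence of length $i$ has cost at least $2^n$. Thus the unique optimal sequence to each state is a prefix of the binary expansion. Its own prefixes are optimal, equation (1) holds, and the tables yield it.

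If $g(x,p)<g(y,p)$, then $y$ is not the optimal prefix, so $g(y,p)\ge2^n$. Therefore

$$g(ya,p)=g(y,p)+2^n>g(x,p)+2^n\ge g(xa,p).$$

QED

So $\Pi_n$ satisfies even the strongest of Smith's monotonicity conditions. Global monotonicity is much more expensive.

**Theorem 3.** For $n\ge2$, every globally monotonic sdp which represents $D_n$ has size at least

$$\tfrac1{15}\,2^{\,n/(\lceil\log n\rceil+4)}.$$

*proof:* Let $\Pi$ be such a process, of size $N$. Let $p\in P$ have binary expansion $xa$, where $a$ is the last digit, and let $x$ reach the state $q$. Then $xa$ is the only optimal policy of $\Pi$ for $p$. If $x'$ is an optimal sequence to $q$, monotonicity gives $g(x'a,p)\le g(xa,p)$, so $x'=x$. Hence $G(q,p)=g(x,p)$.

Let $e_0$ and $e_1$ be the transitions from $q$ with decisions $0$ and $1$, and put

$$\Delta_q(p)=h_{e_1}(G(q,p),p)-h_{e_0}(G(q,p),p).$$

By the preceding paragraph, $\Delta_q(p)>0$ if $a=0$, and $\Delta_q(p)<0$ if $a=1$.

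On an interval $I$ of theorem 1, each $\Delta_q$ is a multiple of the concave function $G(q,\cdot)$ plus an affine function. It is therefore convex or concave.

Suppose that $I$ contains more than $2N+2$ points of $P$. Then it contains $N+1$ pairs of the form $\{2y,2y+1\}$. For two of these pairs, say with $y<y'$, the first $n-1$ digits reach the same state $q$. At the points $2y,\ 2y+1,\ 2y',\ 2y'+1$, the function $\Delta_q$ has signs $+,-,+,-$. This is impossible for a convex or concave function. Consequently

$$2^n\le(2N+2)\cdot27N^3(15N)^{\lceil\log n\rceil}\le(15N)^{\lceil\log n\rceil+4}.$$

QED

A bound survives even if the policies are encoded in some other way, or if most answers are allowed to be wrong.

**Corollary 1.** Let $\Pi$ be a globally monotonic sdp with the data set of $D_n$, any alphabet, $L\ge2$ stages, and size $N$. Fix any map, independent of $p$, from its accepted sequences to $\{0,1\}^n$. There are at most $N^{O(\log L)}$ inputs $p$ for which every optimal policy of $\Pi$ is mapped to the binary expansion of $p$. If this happens for all inputs, then $N\ge2^{\Omega(n/\log L)}$ and $N\ge 2^{\Omega(\sqrt n)}$.

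*proof:* Each interval of theorem 2 contains at most one such input. For the last bound use $L\le N$. QED

## 5. Strong representations by serial processes.

We now show that the exponent in theorem 3 is asymptotically exact. In this section $P\subseteq\mathbb R^d$ is finite. We call $F(c,p)$ *continuous* if it is continuous in $c$ for each $p\in P$. A *step* is a continuous function which is nondecreasing in $c$ for each $p\in P$. Steps are composed in the argument $c$.

A function $y:P\to\mathbb R$ is *$(\ell,K)$-addable* if the following holds. For either sign, every bounded interval $C$, and every $\eta>0$, there are $\ell$ steps of complexity at most $K$ whose composition is within $\eta$ of $c\pm y(p)$ on $C\times P$. A function of $p$ of complexity at most $K$ is $(1,K)$-addable. We may always increase $\ell$ by inserting identity steps.

The next lemma evaluates a nonmonotonic function by monotonic steps. Its pattern, in which a quantity is added to an occupied register, used, and subtracted again, comes from reversible and catalytic computation (Bennett 1989, Ben-Or and Cleve 1992, Buhrman et al. 2014). The recursive graphs of (Mulmuley and Shah 2001) use a reversed copy for a similar purpose.

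**Lemma 4.** Let $y$ be $(\ell,K)$-addable, with $\ell\ge1$, and let $F$ be continuous of complexity at most $K$. Then $p\mapsto F(y(p),p)$ is $(2\ell+1,K)$-addable.

*proof:* The function $F$ is Lipschitz in $c$. So for small $\varepsilon>0$, the map $c\mapsto c\pm\varepsilon F(c,p)$ is a step of complexity at most $K$. Consider the following five operations: multiply by $\varepsilon$, add $y(p)$, apply this step, subtract $y(p)$, and divide by $\varepsilon$. Their composition is

$$c\mapsto c\pm F(y(p)+\varepsilon c,\,p).$$

Fix $\varepsilon$ so that this is within $\eta/2$ of $c\pm F(y(p),p)$ on $C\times P$.

Now replace the addition and the subtraction by $\ell$ steps each. The middle step is Lipschitz in $c$ and all arguments stay bounded, so the additional error can be made smaller than $\eta/2$. The two scalings are absorbed into the first and last steps without changing their complexity. QED

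A serial process must make a correct decision at every stage, including the stages which it spends on such a computation. We therefore store the decisions for those stages in the integer part of the cost, and compute in the fractional part.

Suppose that nonempty sets $T_i(p)\subseteq A$ are prescribed for $1\le i\le n$ and $p\in P$. Name the sets which occur by digits $0,\dots,B-1$, where $B\ge2$. Put

$$r=\lfloor\log n-4\log\log n\rfloor,\qquad b=\lceil n/r\rceil,\qquad \tau=2^{r+1}+1,\qquad V=B^{r\tau}.$$

Then

$$b=(1+o(1))\,n/\log n,\qquad r\tau=O(n/\log^3n).\tag{3}$$

Divide the stages $1,\dots,n$ into $r$ consecutive blocks of length $\lfloor n/r\rfloor$ or $b$. We take $n$ large enough that every block has at least $\tau$ stages. Let $z_j(p)\in[0,1)$ be the base $B$ fraction which lists the digits of block $j$, from its last stage to its first.

**Lemma 5.** Suppose that $z_1$ agrees on $P$ with a function of complexity at most $K$, and that every $z_j$ is $(\tau-2,K)$-addable. Then there is a serial sdp with tables $T_i(p)$, whose cost functions are continuous and strictly increasing in $c$ for each $p\in P$, and whose size is $O\big(|A|\,nV^2(K+B^b)\big)$.

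*proof:* We first construct steps $H_1,\dots,H_n$. Put $c_0(p)=z_1(p)$ and $c_i(p)=H_i(c_{i-1}(p),p)$. Say that stage $i$ is *readable with $W$ intervals* if the real line can be divided into $W$ intervals such that no $c_{i-1}(p)$ is an endpoint, and the interval containing $c_{i-1}(p)$ determines $T_i(p)$.

We arrange that the value on entering block $j$ is $v_{j-1}(p)+z_j(p)$, where $v_{j-1}(p)$ is an integer in $[0,B^{(j-1)\tau})$. This holds for $j=1$ with $v_0=0$.

Throughout the last block, and before the last $\tau$ stages of every other block, let $H_i$ be the identity. The value is then a multiple of $B^{-b}$ in $[0,V)$, and it determines every digit of the block. These stages are readable with $O(VB^b)$ intervals.

For $j<r$ put $v_j=\lfloor B^\tau(v_{j-1}+z_j)\rfloor$. This is an integer in $[0,B^{j\tau})$, and it determines the digits of the last $\tau$ stages of block $j$. Those stages are used as follows.

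(i) *One stage changes the value to $v_j$.* For each integer $0\le m<V$, let the step equal $m$ on the interval $[mB^{-\tau},\,(m+1)B^{-\tau}-B^{-b}]$. Interpolate linearly between these intervals, and extend by constants outside them. The complexity is $O(V)$.

(ii) *The next $\tau-2$ stages compute $z_{j+1}$ on a small scale.* Choose $\tau-2$ steps of complexity at most $K$ which take $0$ to within $B^{-b}/3$ of $z_{j+1}(p)$. Replace each of these steps $R(c,p)$ by $\rho R(c/\rho,p)$. Since $P$ is finite, we can choose $0<\rho<1/4$ so that all values in the computations starting from $0$ now lie in $[-1/4,1/4]$.

For $|\xi|\le1/2$ define

$$\lambda^-(\xi)=\max(-\tfrac12,\,4\xi-\tfrac32),\qquad \lambda^+(\xi)=\min(\tfrac12,\,4\xi+\tfrac32).$$

From each rescaled step $R$ form

$$H(m+\xi,p)=m+\operatorname{median}\big(\lambda^-(\xi),\,R(\xi,p),\,\lambda^+(\xi)\big)$$

for integers $0\le m<V$ and $|\xi|\le1/2$. Let $H(c,p)=c$ elsewhere.

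Both $\lambda^-$ and $\lambda^+$ equal $\xi$ at $\xi=\pm1/2$, so the parts fit together and $H$ is a step. Its complexity is $O(VK)$. If $|\xi|\le1/4$ and $|R(\xi,p)|\le1/4$, then $H(m+\xi,p)=m+R(\xi,p)$. The computation is therefore carried out while the value stays within $1/4$ of $v_j$.

(iii) *The last stage changes the value to exactly $v_j+z_{j+1}$.* For each integer $0\le m<V$ and each multiple $z$ of $B^{-b}$ in $[0,1)$, let the step equal $m+z$ on the interval

$$m+\rho\,[\,z-B^{-b}/3,\ z+B^{-b}/3\,].$$

These intervals are disjoint and occur in the same order as the numbers $m+z$. Interpolating as in (i) gives a step of complexity $O(VB^b)$.

At each of these $\tau$ stages, $O(V)$ intervals suffice to determine $v_j$ from the incoming value. So these stages are readable with $O(V)$ intervals. This completes the construction of the $H_i$.

Next choose continuous piecewise linear penalties $\pi_{i,a}(c)\ge0$. In a neighborhood of $c_{i-1}(p)$, let $\pi_{i,a}$ equal $0$ if $a\in T_i(p)$, and $1$ otherwise. If stage $i$ is readable with $W$ intervals, complexity $O(W)$ suffices. Define

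$$k(p)=z_1(p),\qquad h_{i,a}(c,p)=H_i(c,p)+\eta c+\varepsilon\,\pi_{i,a}(c).$$

Choose $\eta>0$ so small that the values produced by the maps $H_i+\eta c$ remain in the chosen neighborhoods. This is possible because the steps are continuous and $P$ is finite. Then choose $\varepsilon>0$ so small that every slope of every $\varepsilon\pi_{i,a}$ exceeds $-\eta$.

Each $h_{i,a}$ is now strictly increasing in $c$, so (1) holds. By induction on $i$, the optimal cost $G(i,p)$ is the value produced by the maps $H_i+\eta c$, and the minimizing decisions are exactly those in $T_i(p)$.

Finally, when two functions are added, their numbers of tests add and their numbers of formulas multiply. Hence each $h_{i,a}$ has complexity $O(V^2(K+B^b))$. QED

**Theorem 4.** $D_n$ is strongly represented by a serial sdp of size $2^{(1+o(1))n/\log n}$ whose cost functions are continuous and strictly increasing in $c$ for each $p\in P$. Consequently the least size of a globally monotonic representation of $D_n$, weak or strong, is

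$$2^{(1+o(1))\,n/\log n}.$$

*proof:* Let $T_i(p)$ consist of the $i$th binary digit of $p$, and take $B=2$. Let $s_j$ be the number of stages after block $j$, with $s_0=n$. Put $y_j(p)=p\bmod2^{s_j}$, so that $y_0(p)=p$.

Both $y_j$ and $z_j$ are functions of the integer $y_{j-1}\in[0,2^{s_{j-1}})$. This range splits into at most $2^b$ runs of $2^{s_j}$ consecutive integers, and both functions are affine on each run. Linear interpolation extends them to continuous functions of complexity $K=O(2^b)$.

By lemma 4 and induction, $y_j$ and $z_j$ are $(2^{j+1}-1,K)$-addable. Since $2^{j+1}-1\le\tau-2$, lemma 5 applies. It gives a process whose only optimal policy for $p$ is the binary expansion of $p$. Because its cost functions are strictly increasing, the representation is strong.

By (3), the logarithm of its size is at most

$$b+2r\tau+O(\log n)=(1+o(1))\,n/\log n.$$

The matching lower bound is theorem 3. QED

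It follows that theorem 1 is also sharp in its exponent. For no constants $C$ and $\varepsilon>0$ can its bound be replaced by $(CN)^{(1-\varepsilon)\log n+C}$, since the proof of theorem 3 would then contradict theorem 4.

The construction uses little that is special to $D_n$.

**Theorem 5.** Fix $s$. Let $\Pi$ be a serial sdp with $n$ stages and a finite data set $P\subseteq\mathbb R^d$, for which (1) holds. Suppose that $|A|\le s$, and that $k$ and every $h_{i,a}$ have complexity at most $s$. Then there is an sdp $\Pi'$ with the same automaton and the same tables, whose cost functions are continuous and strictly increasing in $c$ for each $p\in P$, and whose size is $2^{O(n/\log n)}$. The implied constant depends only on $s$. If $\Pi$ weakly (strongly) represents a ddp $D$, then so does $\Pi'$.

*proof:* Let $T_i(p)$ be the tables of $\Pi$, and take $B=2^{|A|}$. Put $E_i(c,p)=\min_a h_{i,a}(c,p)$. Let $\nu_i(c,p)$ be the digit which names the set of minimizing decisions. Both functions have complexity bounded in terms of $s$, since we need only add tests which compare the formulas of the $h_{i,a}$.

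By lemma 6, given in the appendix, we may replace $E_i$ and $\nu_i$ by continuous functions with the same values at the points $(G(i-1,p),p)$, $p\in P$. Their complexity is at most some $s'$ depending only on $s$.

Starting from a value $c$, run through block $j$. At each stage, add the appropriate multiple of $\nu_i$ to a running sum, and then apply $E_i$ to the value. This defines continuous functions $F_j(c,p)$, the final value, and $Z_j(c,p)$, the final sum. With $y_0=k$, equation (1) gives

$$y_j(p)=F_j(y_{j-1}(p),p),\qquad z_j(p)=Z_j(y_{j-1}(p),p),$$

where $y_j(p)$ is the optimal cost at the end of block $j$.

To bound their complexity, describe the pair (value, sum) by one list of tests and one list of pairs of formulas. For each existing pair, a further stage adds at most $2s'$ tests and produces at most $s'^2$ new pairs. Thus $F_j$ and $Z_j$ have complexity $2^{O(b)}$. So does $Z_1(k(p),p)$.

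Lemmas 4 and 5 now apply with $K=2^{O(b)}$, and (3) gives the size bound. For the finitely many $n$ which are too small for lemma 5, use its construction with a single block and identity steps.

The optimal sequences of $\Pi'$ to each state are exactly those obtainable from the common tables. This proves the last assertion. QED

## 6. Conclusion.

When size is ignored, the principle of optimality and monotonicity describe the same problems. For piecewise linear cost functions, passing from the principle to global monotonicity can increase the size from $O(n)$ to $2^{(1+o(1))n/\log n}$, even if only a weak representation is wanted and the automaton may be changed. For serial processes with finite data sets and any fixed bound $s\ge2$ in theorem 5, the worst case is $2^{\Theta(n/\log n)}$.

We have not determined the worst case for processes with several states per stage. The lower bounds also say nothing about cost functions which are not piecewise linear, or about size measured by the length of a program for the cost function.

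## Appendix

The following lemma was used in theorem 5 to remove discontinuities.

**Lemma 6.** Let $F$ have complexity at most $K$, and let $Z$ be a finite subset of its domain. There is a continuous function which agrees with $F$ on $Z$ and whose complexity is bounded in terms of $K$ alone.

*proof:* Let $\ell_1,\dots,\ell_K$ be the tests. Choose $\eta>0$ smaller than every nonzero $|\ell_i(z)|$ with $z\in Z$. Put $J_+=[\eta,\infty)$, $J_0=\{0\}$, and $J_-=(-\infty,-\eta]$. For each nonempty cell, with sign vector $\sigma$ and formula $\varphi_\sigma$, define

$$d_\sigma(z)=\sum_i\operatorname{dist}(\ell_i(z),J_{\sigma_i}).$$

For $z\in Z$, this is zero if $z$ lies in the cell and positive otherwise. So for large $R$, the continuous function $\max_\sigma(\varphi_\sigma-Rd_\sigma)$ agrees with $F$ on $Z$.

The maximum has at most $3^K$ terms. Each term is affine on each of the at most $3^{3K}$ cells of the tests $\ell_i$ and $\ell_i\pm\eta$. Adding the differences of all the resulting formulas as further tests gives a description whose size depends only on $K$. QED
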